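# Logarithmic regret in fair two-player zero-sum games with bandit feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an unknown two-player zero-sum game in which the learner observes bandit payoffs and the opponent's actions, and must give each of its $m$ actions probability at least $\alpha/m$. Akash and Gajane (2026) obtained $\widetilde O(T^{2/3})$ regret against the fair value, with the opponent cooperating during exploration. The strongest general instance-dependent bound we know of is the $O(\log^2T)$ of Zhang (2026). We prove an $O(\log T)$ bound for every game and every $\alpha\in[0,1]$, against an arbitrary adaptive opponent. Equilibria may be mixed, non-unique or degenerate, and the learner needs neither the horizon nor any gap parameter. The case $\alpha=0$ gives $O(\log T)$ Nash regret in all finite matrix games. For $0<\alpha<1$ the constant is polynomial in the dimensions, $1/\alpha$ and one condition number. The same algorithm then has $O(\sqrt{T\log T})$ worst-case regret, and bounded regret when the fair game has a strict saddle point. A lower bound shows that the order $\log T$ is necessary near every non-degenerate mixed fair equilibrium.

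## 1 Introduction

A player who knows the payoff matrix of a zero-sum game can secure its value in every round. A player who must learn the matrix from noisy payoffs falls short, and the accumulated shortfall is its regret. Akash and Gajane (2026) study this problem under a minimum-play constraint, motivated by applications in which actions stand for groups that must all be served. Their explore-then-commit algorithm has regret $\widetilde O(T^{2/3})$ in general, and $O(\log T)$ in non-degenerate games where a single action exceeds the floor. Its exploration phase suspends the constraint and dictates the opponent's moves.

Their reduction to an unconstrained game also makes stronger results available, so these are the proper baseline.

| Work | Games | Opponent | Dependence on $T$ |
|---|---|---|---|
| Akash and Gajane (2026) | all | cooperates, then best-responds | $\widetilde O(T^{2/3})$ |
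| O'Donoghue et al. (2021) | all | arbitrary | $\widetilde O(\sqrt T)$ |
| Maiti et al. (2025) | $2\times2$ | arbitrary | $O_A(\log^2T)$ |
| Ito et al. (2026) | pure row optimum | arbitrary | $O_A(\log T)$ |
| Zhang (2026) | all | arbitrary | $O_A(\log^2T)$ |
| **This paper** | **all** | **arbitrary** | $O_A(\log T)$ |

Here $O_A$ hides constants depending on the instance. The $\log^2T$ bounds come from order $\log T$ epochs that cost order $\log T$ each. Zhang's algorithm also spends order $\log^2T$ samples acquiring each entry. We reduce both costs.

**Technical approach.** The learner keeps a *ledger* for each column, recording the difference between the opponent's play and a reference mixture of best responses. It shifts its estimated matrix by these ledgers and plays a maximin strategy of the result. Choosing the reference mixture with minimal support makes the remaining error quadratic in the estimation error, even in degenerate games. Each doubling of a column's sample size then costs a constant in expectation. This argument uses the fairness floor to estimate whole columns. When $\alpha=0$, the learner searches for a set of rows on which it can impose a floor without losing value.

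**Contributions.**

1. For $0<\alpha<1$, the algorithm `Fair-Ledger` is fair in every round. It has an explicit $O(\log T)$ bound together with a gap-free $O(\sqrt{T\log T})$ bound (Theorem 1).
2. Its regret is bounded uniformly in $T$ in the single-dominant-action regime of Akash and Gajane (Theorem 2).
3. Our main theorem gives $O(\log T)$ regret for all games and all $\alpha\in[0,1]$, including the unconstrained problem (Theorem 3).
4. For every $\alpha<1$, mixed equilibria force regret of order $\log T$ (Theorem 4).

## 2 Problem setup

### 2.1 Games with bandit feedback

The unknown payoff matrix is $A\in[0,1]^{m\times\ell}$. In round $t$ the learner chooses $p_t\in\Delta_m$. The opponent, who may know $A$, the history and $p_t$, chooses a column $j_t$, possibly at random. A row $i_t\sim p_t$ is drawn independently of that choice. The learner observes $i_t$, $j_t$ and a reward $r_t$.

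**Assumption 1 (Noise).** Given the past and $(i_t,j_t)$, the noise $r_t-A(i_t,j_t)$ is centered and $\tfrac12$-sub-Gaussian.

This assumption holds throughout. It covers all rewards in $[0,1]$, and hence, after rescaling, the model of Zhang (2026).

We write $\operatorname{val}(B)$ for the value of a matrix $B$, $B_J$ for its restriction to the columns $J$, and $\Delta_J$ for the distributions supported in $J$. The value is monotone in the entries and 1-Lipschitz in the entrywise maximum norm.

### 2.2 Fairness and fair regret

An algorithm is *fair* if every $p_t$ lies in $\mathcal F_\alpha=\{p\in\Delta_m:p_i\ge\alpha/m\ \forall i\}$. We use the reparametrization of Akash and Gajane. Fair strategies are the vectors $p=\frac\alpha m\mathbf 1+(1-\alpha)x$ with $x\in\Delta_m$, and

$$p^\top Aq=x^\top\widetilde Aq,\qquad \widetilde A=(1-\alpha)A+\tfrac\alpha m\mathbf 1\mathbf 1^\top A .$$

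Let $a_j$ be column $j$ of $\widetilde A$ and let $V=\operatorname{val}(\widetilde A)$. The *fair regret* is

$$R_T=\mathbb E\sum_{t=1}^T\bigl(V-A(i_t,j_t)\bigr)=\mathbb E\sum_{t=1}^T\bigl(V-x_t^\top a_{j_t}\bigr).$$

At $\alpha=0$ this is the usual Nash regret.

### 2.3 Best-response gaps and the margin

For $y\in\mathbb R^m$ and a nonempty set of rows $I$, put

$$g_I(y)=\max_iy_i-\min_{i\in I}y_i,\qquad \operatorname{osc}(y)=\max_iy_i-\min_iy_i .$$

For all $y,y'$ and every $x\in\Delta_I$,

$$|g_I(y)-g_I(y')|\le\operatorname{osc}(y-y')\le2\|y-y'\|_\infty,\qquad x^\top y\ge\max_iy_i-g_I(y).\tag{1}$$

**Definition 1 (Margin).** Let $\mathcal Q_B(I,J)=\{q\in\Delta_J:g_I(Bq)=0\}$. The margin $\mu(B)$ is the largest $\mu\le1$ such that

$$g_I(Bq)\ge\mu\cdot\operatorname{dist}_1\bigl(q,\mathcal Q_B(I,J)\bigr)$$

for all nonempty $I,J$ and all $q\in\Delta_J$. The distance to the empty set is taken to be 1.

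Every matrix has a positive margin. Hoffman's (1952) theorem states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Here that violation is $g_I(Bq)$. If the polyhedron is empty, then $g_I(Bq)$ has a positive minimum on $\Delta_J$ by compactness.

Since $g_I(\widetilde Aq)=(1-\alpha)g_I(Aq)$, we have $\mu(\widetilde A)\ge(1-\alpha)\mu(A)$. We abbreviate $\mu=\mu(\widetilde A)$ and $\mathcal Q=\mathcal Q_{\widetilde A}$.

## 3 `Fair-Ledger`: learning from the opponent's play under fairness

Let $0<\alpha<1$ in this section. The letter $C$ denotes absolute constants. Set

$$\lambda=\frac{m^{3/2}}\alpha,\qquad K=100,\qquad \rho_n=\bigl\lceil30\sqrt{\log n}\,\bigr\rceil,\qquad w_n=\frac{\lambda\rho_n}{\sqrt n}.$$

Let $n_\star\ge2$ be the least integer such that $2Kw_n\le1$ for all $n\ge n_\star$. Then $n_\star\le C\lambda^2\log(2\lambda)$. For $n\ge n_\star$ we have $\rho_n\ge25$ and $\sqrt n\ge2K\rho_n$.

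Let $H=\mathrm{Id}+K^2\mathbf 1\mathbf 1^\top$ and $\|M\|_H^2=M^\top HM\ge\|M\|_2^2$. For $x\in\Delta_m$ and $M\in\mathbb R^m$,

$$\|x\|_H\le2K,\quad \|HM\|_\infty\le2K\|M\|_H,\quad \operatorname{osc}(HM)\le2\|M\|_H,\quad |\mathbf 1^\top M|\le\frac{\|M\|_H}K.\tag{2}$$

The *$n$-sample estimate* $\hat a_j$ is formed as follows. Average $r_te_{i_t}/p_t(i_t)$ over the first $n$ plays of column $j$, apply the map $y\mapsto(1-\alpha)y+\frac\alpha m\mathbf 1\mathbf 1^\top y$, and clip each coordinate to $[0,1]$.

> **Algorithm 1: `Fair-Ledger`**, with warm-up $n_0\ge n_\star$ (by default $n_0=n_\star$).
>
> Initially no column is active. After its warm-up, a column $j$ is either active or suspended. It then has a sample size $n_j$, an estimate $\hat a_j$, a ledger $M_j\in\mathbb R^m$ and a counter $k_j$. In each round:
>
> 1. If no column is active, take $x$ uniform and go to step 3. Otherwise let $\Theta$ have the columns $\theta_j=\hat a_j+\lambda HM_j/n_j$ for active $j$. Compute a maximin strategy $x$ of $\Theta$, its support $I$, and $v=\operatorname{val}(\Theta)$.
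> 2. Call a distribution $q$ *admissible* if it is supported on active columns with $x^\top\theta_j=v$ and satisfies $g_I(\Theta q)\le3\sum_jq_jw_{n_j}$. Choose an inclusion-minimal set $J$ such that $\Delta_J$ contains an admissible distribution. Among the admissible $q\in\Delta_J$, choose one minimizing $g_I(\Theta q)$.
> 3. Play $p_t=\frac\alpha m\mathbf 1+(1-\alpha)x$ and observe $i_t,j_t,r_t$.
> 4. If $j_t$ is active, the round is *live*. For each active $j$, add $d_jx$ to $M_j$, where $d_j=q_j-\mathbb 1\{j=j_t\}$. Then suspend each active $j$ with $\|M_j\|_H\ge(k_j\wedge\rho_{n_j})\sqrt{n_j}$.
>    Otherwise the round is *idle*. In that case, if $j_t$ is suspended, reactivate it, set its ledger to zero and increase its counter by one.
> 5. If $j=j_t$ has now been played $n\in\{n_0,2n_0,4n_0,\dots\}$ times, make it active with $n_j=n$, the $n$-sample estimate, $M_j=0$ and $k_j=1$.

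Step 2 is well defined because a minimax column strategy of $\Theta$ is admissible, by complementary slackness. Minimality gives $\operatorname{supp}q=J$. The set $J$ can be found by trying to delete each column once, so a round takes $O(\ell)$ linear programs.

*Level* $(j,n)$ consists of the rounds with $n_j=n$. It contains at most $n$ plays of $j$. Its $k$-th *spell* consists of the rounds in which $j$ is active and $k_j=k$. Every spell is opened by a play of $j$, so the level has at most $n$ spells.

### 3.1 General regret bound

Let $\xi_{j,n}=\sqrt n\,\|\hat a_j-a_j\|_2/\lambda$ be the normalized error at level $(j,n)$, or 0 if the level is never reached. Call the level *accurate* if $\xi_{j,n}\le\rho_n/10$.

**Lemma 1 (Estimation).** Run the algorithm until any bounded stopping time. Then $\xi_{j,n}\le\sqrt n$ and $\mathbb E\exp(\xi_{j,n}^2/2)\le\sqrt2$. In particular, level $(j,n)$ is inaccurate with probability at most $\sqrt2\,n^{-4}$.

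The proof is in Appendix A. By (2), a column in spell $k$ of level $(j,n)$ satisfies

$$\varepsilon_j:=\|\theta_j-a_j\|_\infty\le\frac{\lambda\bigl(\xi_{j,n}+2K(k\wedge\rho_n)\bigr)}{\sqrt n},\qquad
\operatorname{osc}(\theta_j-a_j)\le\begin{cases}3w_n&\text{if accurate},\\3&\text{always}.\end{cases}\tag{3}$$

Combining this with admissibility and (1) gives

$$V-x^\top\widetilde Aq\le g_I(\widetilde Aq)\le\sum_{j\text{ accurate}}6w_{n_j}q_j+\sum_{j\text{ inaccurate}}4q_j .\tag{4}$$

The following quantities are used only in the analysis. Fix $\eta\in(0,\mu/2]$ and put $c=\mu/(20\ell)$. Let $n_1\ge2$ be the least integer such that

$$3Kw_n\le\eta\quad\text{and}\quad36K\lambda\rho_n^2\le\mu c\sqrt n\qquad\text{for all }n\ge n_1.\tag{5}$$

It is bounded by a polynomial in $\lambda$, $\ell$ and $1/\eta$. A level, or a column currently at that level, is *good* if it is accurate and $n\ge n_1$. A good active column has $\varepsilon_j\le\eta$ and $6w_{n_j}\le\eta$. A round is *regular* if some column is active and every column with $q_j\ge c$ is good.

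In regular rounds, the first-order bound (4) improves to a second-order one.

**Lemma 2 (Quadratic residual).** In a regular round, every $j\in J$ is good and has $q_j\ge c$. Moreover $\mathcal Q(I,J)\ne\emptyset$, $\operatorname{val}(\widetilde A_J)\ge v-\eta$, and

$$\operatorname{val}(\widetilde A_J)-x^\top\widetilde Aq\le\frac4{\mu c}\sum_jq_j\varepsilon_j^2 .$$

*Proof.* *Step 1 (No small weights).* Let $G=\{j:q_j\ge c\}$ and let $s\le\mu/20$ be the mass of $q$ outside $G$. All columns of $G$ are good, so (4) gives $g_I(\widetilde Aq)\le\eta+4s$. Let $q'$ be $q$ conditioned on $G$. Then $\|\widetilde A(q'-q)\|_\infty\le s$, so

$$g_I(\widetilde Aq')\le\eta+6s<\mu .$$

By Definition 1 there exists $q^\circ\in\mathcal Q(I,G)$. By (1) and (3),

$$g_I(\Theta q^\circ)\le\sum_jq_j^\circ\operatorname{osc}(\theta_j-a_j)\le3\sum_jq^\circ_jw_{n_j}.$$

Thus $q^\circ$ is admissible, and minimality forces $G=J$. Since $x^\top a_j\ge v-\eta$ for all $j\in J$, we also get $\operatorname{val}(\widetilde A_J)\ge v-\eta$.

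*Step 2 (The first-order term cancels).* Let $\varepsilon=\max_{j\in J}\varepsilon_j$. The choice of $q$ gives $g_I(\Theta q)\le g_I(\Theta q^\circ)\le2\varepsilon$, and hence $g_I(\widetilde Aq)\le4\varepsilon$. So there is $\bar q\in\mathcal Q(I,J)$ with $\|\bar q-q\|_1\le4\varepsilon/\mu$. It satisfies

$$x^\top\widetilde A\bar q=\max_i(\widetilde A\bar q)_i\ge\operatorname{val}(\widetilde A_J).$$

Both $x^\top\Theta\bar q$ and $x^\top\Theta q$ equal $v$. Therefore

$$\operatorname{val}(\widetilde A_J)-x^\top\widetilde Aq\le x^\top(\widetilde A-\Theta)(\bar q-q)\le\frac{4\varepsilon^2}\mu\le\frac4{\mu c}\sum_jq_j\varepsilon_j^2.\qquad\square$$

We next distribute the regret over levels. In a live round, $\sum_jd_jx^\top\theta_j=v-x^\top\theta_{j_t}\le0$. Hence for any benchmark $u\le1$,

$$u-x^\top a_{j_t}\le\bigl(u-x^\top\widetilde Aq\bigr)+\sum_jd_jx^\top(a_j-\theta_j).\tag{6}$$

Consider a level $(j,n)$, truncated at the end of the run. Let $\nu$ be its number of spells and let $\Lambda=\sum_tq_{t,j}$. For a *charge* $\chi\ge0$, define

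$$D_{j,n}(\chi)=\nu+\chi\Lambda+\sum_td_{t,j}\,x_t^\top(a_j-\theta_{t,j}).$$

Both sums over $t$ run over the live rounds of the level.

Suppose that charges $\chi_{j,n}$, which may depend on the whole trajectory, satisfy $u-x^\top\widetilde Aq\le\sum_jq_j\chi_{j,n_j}$ in every live round. A column causes at most $n_0$ idle rounds during its warm-up and at most one after each spell. Each idle round costs at most 1, so (6) yields

$$\sum_t\bigl(u-x_t^\top a_{j_t}\bigr)\le\ell n_0+\sum_{\text{levels}}D_{j,n}(\chi_{j,n}).\tag{7}$$

**Lemma 3 (Cost of a level).** Write $\xi=\xi_{j,n}$ and

$$\bar k=\nu\wedge\rho_n,\qquad\gamma=1+\frac{\chi\sqrt n}{K\lambda},\qquad h=1+\xi^2+2\gamma^2 .$$

Then $D_{j,n}(\chi)\le4K^2\lambda+n\chi+\lambda nh$. If $h\le\rho_n^2/16$, then also

$$D_{j,n}(\chi)\le4K^2\lambda+n\chi+5\lambda h^{3/2}-\frac{\lambda(\bar k-1)^3}{48}.$$

*Proof.* *Step 1 (One spell).* Let $M$ be the ledger after the last update of spell $k$, and put $y_k=\|M\|_H/\sqrt n$. The ledger starts the spell at zero. Expanding $\|M\|_H^2$ shows that, over this spell,

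$$\begin{aligned}\sum_td_{t,j}x_t^\top(a_j-\theta_{t,j})&=(a_j-\hat a_j)^\top M-\frac\lambda{2n}\|M\|_H^2+\frac\lambda{2n}\sum_td_{t,j}^2\|x_t\|_H^2\\&\le\lambda\Bigl(\xi^2-\frac{y_k^2}4\Bigr)+\frac{2K^2\lambda}n\sum_td_{t,j}^2 .\end{aligned}$$

The inequality uses $(a_j-\hat a_j)^\top M\le\lambda\xi y_k$ and $\xi y-y^2/2\le\xi^2-y^2/4$.

*Step 2 (The whole level).* We have $\sum_td_{t,j}^2\le\Lambda+n$. The sum of $d_{t,j}$ over a spell equals $\mathbf 1^\top M$, so (2) gives

$$\Lambda\le n+\frac{\sqrt n}K\sum_{k\le\nu}y_k.\tag{8}$$

Since $\lambda\ge1$ and $\sqrt n\ge2K$, it follows that

$$D_{j,n}(\chi)\le4K^2\lambda+n\chi+\lambda\sum_{k\le\nu}\Bigl(1+\xi^2+\gamma y_k-\frac{y_k^2}4\Bigr).$$

Now $\gamma y\le2\gamma^2+y^2/8$. Every spell $k<\nu$ ends in a suspension, so it has $y_k\ge k\wedge\rho_n$. Thus

$$D_{j,n}(\chi)\le4K^2\lambda+n\chi+\lambda\Bigl(\nu h-\frac18\sum_{k<\nu}(k\wedge\rho_n)^2\Bigr).$$

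The first claim follows from $\nu\le n$.

For the second claim, split the negative sum into two halves. If $h\le\rho_n^2/16$, then $h-(k\wedge\rho_n)^2/16$ is positive only for $k<4\sqrt h$. So $\nu h$ minus the first half is at most $h+4h^{3/2}\le5h^{3/2}$. The second half is at least $\frac1{16}\sum_{k<\bar k}k^2\ge(\bar k-1)^3/48$. $\square$

The residual of Lemma 2 costs an instance-dependent multiple of $\bar k^2$ per level, while the ledger earns a multiple of $\bar k^3$. This is why the algorithm does not need to know $\mu$.

**Proposition 1 (Bound for a run).** Fix $T\ge2$ and $\eta\in(0,\mu/2]$. Run Algorithm 1 until a stopping time that is at most $T$. There is a random variable $X\ge0$ with

$$\mathbb EX\le C\lambda^4\ell^4\mu^{-6}\log T+\operatorname{poly}(\lambda,\ell,1/\eta)$$

and the following property. Whenever $u\le1$ and $\operatorname{val}(\widetilde A_J)\ge u$ in all regular rounds of the run,

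$$\sum_t\bigl(u-x_t^\top a_{j_t}\bigr)\le\ell n_0+X.$$

*Proof.* Give each good level the charge $\chi=4\lambda^2(\xi+2K\bar k)^2/(\mu cn)$, and every other level the charge $1/c$. In regular rounds these charges meet the hypothesis of (7), by Lemma 2 and (3). In any other live round, some column that is not good has $q_j\ge c$, so the total charge is at least 1.

On a good level, $\xi+2K\bar k\le3K\rho_n$. By (5), $\gamma\le2$, and so $h\le9+\xi^2\le\rho_n^2/16$. With $\Gamma=\lambda/(\mu c)\ge1$, Lemma 3 and Young's inequality give

$$D_{j,n}\le\lambda\Bigl[4K^2+4\Gamma(\xi+2K\bar k)^2+5(9+\xi^2)^{3/2}-\frac{(\bar k-1)^3}{48}\Bigr]\le C\lambda(\Gamma^3+\xi^3).$$

On any other level, $\xi^2\le n$ gives $h\le Cn/c^2$, so $D_{j,n}\le C\lambda n^2/c^2$.

Let $X$ be the sum of these upper bounds. There are at most $\ell\log_2T$ possible levels. Lemma 1 gives $\mathbb E\xi_{j,n}^3\le C$ and

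$$\mathbb E\sum_{(j,n)\text{ not good}}n^2\le C\ell n_1^2.\tag{9}$$

Substituting $\Gamma=20\lambda\ell/\mu^2$ completes the proof. $\square$

**Theorem 1 (Regret under a positive floor).** Let $0<\alpha<1$. For every $A$, every opponent and every $T\ge2$, `Fair-Ledger` satisfies both

$$R_T\le C\,\frac{m^6\ell^4}{\alpha^4\mu^6}\log T+\operatorname{poly}\Bigl(m,\ell,\frac1\alpha,\frac1\mu\Bigr)
\qquad\text{and}\qquad
R_T\le C\,\frac{m^{3/2}}\alpha\sqrt{\ell T\log\frac{mT}\alpha}.$$

*Proof.* *Step 1 (Logarithmic bound).* Deleting columns cannot lower the value, so $\operatorname{val}(\widetilde A_J)\ge V$ in every round. Apply Proposition 1 with $u=V$ and $\eta=\mu/2$.

*Step 2 (Gap-free bound).* By (4), inequality (7) holds for $u=V$ with the charge $6w_n$ on accurate levels and 4 on the others.

On an accurate level, $\gamma=1+0.06\rho_n\le\rho_n/10$, so $h\le1+0.03\rho_n^2\le\rho_n^2/16$. Lemma 3 gives $D_{j,n}\le C\lambda\sqrt{n\log n}$. The sample sizes of a column double and never exceed its number of plays. By Cauchy–Schwarz, these terms sum to at most $C\lambda\sqrt{\ell T\log T}$.

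An inaccurate level has $D_{j,n}\le C\lambda n^2$. By Lemma 1, such levels contribute at most $C\lambda\ell$ in expectation. Thus

$$R_T\le C\ell\lambda^2\log(2\lambda)+C\lambda\sqrt{\ell T\log T}.$$

Finally, use $R_T\le T$ and $\min\{T,y\}\le\sqrt{Ty}$ to absorb the first term. $\square$

**Remark 1.** A $\sqrt T$ rate alone is not new. It follows, with better dependence on $m$ and $\alpha$, by running the algorithms of Auer et al. (2002) or O'Donoghue et al. (2021) on $\widetilde A$. The second bound shows that `Fair-Ledger` retains this rate in $T$, up to a logarithm, however small the margin is.

### 3.2 Bounded regret when the fair optimum is a vertex

A *strict saddle point* of $\widetilde A$ is a pair $(i^\star,j^\star)$ with $\widetilde A(i,j^\star)<\widetilde A(i^\star,j^\star)<\widetilde A(i^\star,j)$ for all $i\ne i^\star$ and $j\ne j^\star$. This is the non-degenerate single-dominant-action regime in which Akash and Gajane prove $O(\log T)$ regret.

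**Theorem 2 (Bounded regret).** Suppose that $0<\alpha<1$ and $\widetilde A$ has a strict saddle point. Then `Fair-Ledger` satisfies $R_T\le C(A,\alpha)$ for all $T$ and all opponents.

*Proof.* Choose $\delta\in(0,1]$ with $\widetilde A(i^\star,j)\ge V+\delta$ for $j\ne j^\star$, and take $\eta=c\delta/6$. Call a live round *clean* if it is regular and $j_t$ is good.

*Step 1 (Few live rounds are not clean).* Let $N_-$ be their number. Each is caused by a level that is not good, and such a level causes at most $n+\Lambda/c$ of them. One update changes a ledger by at most $2K$ in $H$-norm, so $y_k\le\rho_n+1$. Then (8) gives $\Lambda\le2n^2$. By (9), $\mathbb EN_-$ is bounded independently of $T$.

*Step 2 (Clean rounds).* In a clean round, Lemma 2, (1) and (4) give

$$x^\top a_{j_t}\ge v-\eta\ge x^\top\widetilde Aq-2\eta\ge(\widetilde Aq)_{i^\star}-3\eta .$$

If $J\ne\{j^\star\}$, the right side is at least $V+c\delta-3\eta=V+3\eta$. If $J=\{j^\star\}$, then $\mathcal Q(I,J)\ne\emptyset$ forces $x=e_{i^\star}$. In that case either $j_t\ne j^\star$ and $x^\top a_{j_t}\ge V+\delta$, or $j_t=j^\star$, the regret is zero and no ledger moves. Let $N_+$ count the clean rounds with $x^\top a_{j_t}\ge V+3\eta$.

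*Step 3 (Idle rounds).* A spell that ends in suspension at sample size $n$ contains at least $\sqrt n/(2K)$ nonzero ledger updates. Such updates occur in at most $N_++N_-$ rounds. Choose $n_2\ge n_0$ with $2K\ell/\sqrt{n_2}\le3\eta$. Levels with $n\ge n_2$ then cause at most $3\eta(N_++N_-)$ idle rounds. The warm-ups and the other levels cause at most $2\ell n_2$. Hence

$$\sum_t(V-x_t^\top a_{j_t})\le2\ell n_2+3\eta(N_++N_-)+N_--3\eta N_+\le2\ell n_2+2N_- .\qquad\square$$

## 4 Logarithmic regret at every fairness level

It remains to treat $\alpha=0$, so in this section $\widetilde A=A$. Any optimal strategy satisfies some floor on its own support. We search for such a support and floor, and discard candidates by comparing their estimated values with an upper bound $\bar V$ on $V$.

The opponent can prevent $\bar V$ from being tight by withholding columns. We design the first phase so that, when this happens, the learner earns enough surplus to pay for a longer search.

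For now the horizon $T$ is known. Set

$$L=\log T,\qquad N=\lceil L^{7/5}\rceil,\qquad b=L^{-1/(20m)},\qquad\tau=3\sqrt b .$$

An *option* is a pair $(I,\beta)$ consisting of a nonempty set of rows and a number $\beta\in\{\frac12,\frac14,\dots\}$. Let $A^{I,\beta}$ be the fair payoff matrix, at fairness level $\beta$, of the game restricted to the rows $I$. List the options with $\beta\ge1/\log L$ in order of decreasing $\beta$, breaking ties by a fixed order on $I$.

For a set of entries $Z$, let $\mathbb 1_Z$ be its indicator matrix. Let $B^Z$ be the matrix $B$ with the entries in $Z$ replaced by 1.

> **Algorithm 2: `Certify-Then-Search`.**
>
> **Certification, rounds $1,\dots,N$.** Let $n_{ij}$ and $\hat A(i,j)$ be the current counts and empirical means. Define
> $$U(i,j)=\min\Bigl\{1,\hat A(i,j)+\sqrt{L/n_{ij}}\Bigr\},\qquad W=\{(i,j):n_{ij}<L/b\},$$
> with $U(i,j)=1$ for unsampled entries. For integers $\kappa\ge1$, put $Z_\kappa=\{(i,j):n_{ij}<\kappa L\}$ and $P_\kappa=\hat A^{Z_\kappa}$. Take the least $\kappa$ such that
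> $$\text{(i)}\ \operatorname{val}(P_\kappa)\ge\operatorname{val}(U)-\tau\qquad\text{or}\qquad\text{(ii)}\ \operatorname{val}(P_\kappa+b\mathbb 1_W)\ge\operatorname{val}(P_\kappa)+L^{-1/10}.$$
> Play a maximin strategy of $P_\kappa+b\mathbb 1_W$. At the end of the phase, let $\bar V$ be the smallest $\operatorname{val}(U)$ seen.
>
> **Search, sweeps $s=1,2,\dots$.** Set the target $u_s=\bar V-(s+2)\tau$. For each listed option $(I,\beta)$ in turn, run a fresh copy of `Fair-Ledger` on the rows $I$ at fairness level $\beta$. Use $n_0=\lceil L\rceil$ in sweep 1 and $n_0=\lceil L^{6/5}\rceil$ afterwards. Abandon the run, before playing, as soon as its step 1 computes a value $v<u_s$.

Condition (i) holds for large $\kappa$, because $P_\kappa$ is then the all-ones matrix. If $T$ is so small that the list is empty or some warm-up is below its $n_\star$, the algorithm plays uniformly.

In the analysis, $T$ exceeds a threshold depending on $A$, and $C_A$ denotes constants depending only on $A$. Smaller horizons are absorbed into these constants.

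**Lemma 4 (Separation).** There is $\delta=\delta(A)\in(0,1]$ with the following properties.

(a) For all sets of entries $Z$ and $W$, either $\operatorname{val}(A^Z+\delta\mathbb 1_W)=\operatorname{val}(A^Z)$, or $\operatorname{val}(A^Z+y\mathbb 1_W)\ge\operatorname{val}(A^Z)+\delta y^m$ for all $y\in(0,\delta]$.

(b) For every option $(I,\beta)$ and every nonempty $J$, either $\operatorname{val}(A_J^{I,\beta})\ge V$ or $\operatorname{val}(A^{I,\beta}_J)\le V-\delta\beta$.

The proof is in Appendix B.

**Lemma 5 (A tight bound or a surplus).** We have $\mathbb P(\bar V<V)\le1/T$, and $R_t\le C_AL$ for all $t\le N$. Moreover,

$$R_N+L^{13/10}\,\mathbb P(\bar V>V+2\tau)\le C_AL .$$

*Proof.* *Step 1 (Concentration).* The probability that an entry reaches $n$ samples and then has error above $y$ is at most $2e^{-2ny^2}$. Take a union bound over entries and $n\le N$. With probability at least $1-1/T$, all errors are at most $\sqrt{L/n_{ij}}$. In that case $U\ge A$ throughout, so $\bar V\ge V$.

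Likewise, with probability at least $1-L^{-2}$, all entries with $n_{ij}\ge L$ have error at most $\epsilon:=L^{-2/5}$. Let $\mathcal E$ be the intersection of the two events. On $\mathcal E$, each $P_\kappa$ is entrywise within $\epsilon$ of $A^{Z_\kappa}\ge A$.

*Step 2 (The index is bounded).* Let $\kappa^\star=\lceil4/\delta^2\rceil$ and $Z=Z_{\kappa^\star}$. On $\mathcal E$ we have, entrywise,

$$U\le A^Z+\delta\mathbb 1_W+2\sqrt b .$$

Under the first alternative of Lemma 4(a),

$$\operatorname{val}(U)\le\operatorname{val}(A^Z)+2\sqrt b\le\operatorname{val}(P_{\kappa^\star})+\tau,$$

which is (i). Under the second alternative,

$$\operatorname{val}(P_{\kappa^\star}+b\mathbb 1_W)-\operatorname{val}(P_{\kappa^\star})\ge\delta L^{-1/20}-2\epsilon\ge L^{-1/10},$$

which is (ii). So on $\mathcal E$ the chosen $\kappa$ never exceeds $\kappa^\star$.

*Step 3 (Payoffs).* Let $P=P_\kappa+b\mathbb 1_W$ be the matrix used in round $t$, and let $\mathcal S=\{\bar V>V+2\tau\}$. On $\mathcal E$ we have $\operatorname{val}(P)\ge\operatorname{val}(P_\kappa)\ge V-\epsilon$. On $\mathcal E\cap\mathcal S$, either of (i) and (ii) gives $\operatorname{val}(P)\ge V-\epsilon+L^{-1/10}$.

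Using the counts before round $t$, define

$$B_t(i,j)=\mathbb 1\{n_{ij}<\kappa^\star L\}+b\,\mathbb 1\{n_{ij}<L/b\}.$$

On $\mathcal E$ we have $P\le A+\epsilon+B_t$ entrywise. Therefore

$$V-p_t^\top Ae_{j_t}+L^{-1/10}\mathbb 1_{\mathcal S}\le2\epsilon+p_t^\top B_te_{j_t}.$$

Off $\mathcal E$, the left side is at most 2. Counting the visits to each entry gives

$$\mathbb E\sum_{t\le N}p_t^\top B_te_{j_t}=\mathbb E\sum_{t\le N}B_t(i_t,j_t)\le m\ell(\kappa^\star L+L+2).$$

Since $N\epsilon\le2L$ and $N\,\mathbb P(\mathcal E^c)\le1$, summing over rounds proves both regret bounds. $\square$

**Theorem 3 (Main theorem).** For every $\alpha\in[0,1]$ there is a fair algorithm, given only $m$, $\ell$ and $\alpha$, with the following property. For every $A\in[0,1]^{m\times\ell}$ there is a finite $C(A,\alpha)$ such that, against every opponent,

$$R_T\le C(A,\alpha)\log T\qquad\text{for all }T\ge2 .$$

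*Proof.* At $\alpha=1$ uniform play has nonpositive regret, and Theorem 1 covers $0<\alpha<1$. Let $\alpha=0$. We first show that Algorithm 2 with horizon $T$ has $R_t\le C_AL$ for all $t\le T$. By Lemma 5 we may assume $t>N$.

*Step 1 (Every run with a high target is cheap).* Consider a run of $(I,\beta)$ whose target is at least $V-4\tau$. Since $\beta\le\frac12$, the margins of all the matrices $A^{I,\beta}$ are at least some $\mu_0(A)>0$ (Section 2.3). Take $\eta=\frac12\min\{\mu_0,\delta\beta\}$. In every regular round that is played, Lemma 2 gives

$$\operatorname{val}(A_J^{I,\beta})\ge v-\eta\ge V-4\tau-\delta\beta/2>V-\delta\beta .$$

The last inequality holds because $\beta\ge1/\log L$ and $\tau\log L\to0$. By Lemma 4(b), $\operatorname{val}(A_J^{I,\beta})\ge V$.

Apply Proposition 1 with $u=V$. Conditionally on the history at its start, the run has expected regret at most

$$\ell n_0+C_A\beta^{-C}L.\tag{10}$$

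*Step 2 (A correct option survives).* Let $p^\star$ be an optimal strategy, with support $I^\star$. Fix an option $(I^\star,\beta^\star)$ with $\beta^\star\le\min_{i\in I^\star}p_i^\star$. Then $\operatorname{val}(A^{I^\star,\beta^\star})=V$. Neither its position $k^\star$ in the list nor its parameter $\lambda$ depends on $T$.

During a run of this option, $v\ge V-\max_j\varepsilon_j$, where the maximum is over active columns. Also $2Kw_n\le\tau/2$ for all $n\ge L$. By (3) and Lemma 1, the conditional probability that $v$ ever falls below $V-\tau$ is at most

$$\sqrt2\,\ell\log_2T\cdot\exp\Bigl(-\frac{n_0\tau^2}{8\lambda^2}\Bigr).$$

Since $\tau^2\ge L^{-1/20}$, this is at most $1/L$ in sweep 1 and at most $1/T$ in later sweeps.

*Step 3 (Summing over runs).* The event $\bar V<V$ contributes at most 1 to the regret of the search. Condition on the first phase and suppose that $\bar V\ge V$.

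Let $s^\star$ be the least $s\ge2$ with $u_s\le V-\tau$. Since $\bar V\le1$, we have $s^\star\le2+1/\tau$. All targets up to sweep $s^\star$ are at least $V-4\tau$. By Step 2, the search passes sweep $s^\star$ with probability at most $1/T$, so later sweeps contribute at most 1.

By (10), the first $k^\star$ runs of sweep 1 cost at most $C_AL$ in total. The bounds (10) for all possible runs in sweeps $1,\dots,s^\star$ sum to at most

$$(2+L^{1/40})\cdot2^m\log_2(\log L)\cdot C_AL^{6/5}\le L^{13/10}.$$

If $\bar V\le V+2\tau$, then $u_1\le V-\tau$. In that case, by Step 2, run $k^\star+1$ starts with probability at most $1/L$. The expected regret of the search is therefore at most

$$C_AL+L^{13/10}\Bigl(\mathbb P(\bar V>V+2\tau)+\frac1L\Bigr)+2 .$$

Adding $R_N$ and applying Lemma 5 gives $R_t\le C_AL$.

*Step 4 (Unknown horizon).* Restart Algorithm 2 with the horizons $2^{2^k}$ for $k=0,1,\dots$. The bound just proved holds for every prefix of every block, conditionally on the earlier blocks. The logarithms of the horizons started by time $T$ sum to $O(\log T)$. $\square$

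## 5 Why the logarithm cannot be removed

For $\alpha=0$, logarithmic regret is already necessary when $\ell=1$ (Lai and Robbins, 1985). That bound reflects the cost of exploration, which Theorem 2 shows a floor can eliminate. Mixed equilibria carry a second cost, which remains under a floor.

Call an equilibrium $(x^\star,q^\star)$ of $\widetilde A$ *non-degenerate and mixed* if:

- its supports $I^\star$ and $J^\star$ have the same size, at least 2;
- no action outside these supports is a best response; and
- the linear system $\mathbf 1^\top x=1$, $x^\top a_j=v$ for $j\in J^\star$, in the unknowns $x\in\mathbb R^{I^\star}$ and $v$, is nonsingular.

**Theorem 4 (Lower bound).** Let $\alpha\in[0,1)$ and $A\in(0,1)^{m\times\ell}$, and suppose that $\widetilde A$ has a non-degenerate mixed equilibrium. Then there are $f\in\mathbb R^\ell$, constants $z_0,c_0>0$, and an opponent for each game $A^z=A+z\mathbf 1f^\top$, with the following property. Under Bernoulli rewards, every fair algorithm, even one that knows $T$, satisfies

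$$\limsup_{T\to\infty}\frac{R_T(A^z)}{\log T}\ge c_0\qquad\text{for almost every }z\in(-z_0,z_0).$$

*Proof.* *Step 1 (The family).* Choose $f$ supported on $J^\star$ with $\sum_jq_j^\star f_j=0$ and $\sum_jq_j^\star f_j^2=1$. The fair matrix of $A^z$ is $\widetilde A+z\mathbf 1f^\top$, and $q^\star$ still holds every row to at most $V$.

For small $z$, the perturbed linear system has a solution $(x,v)$ that is positive on $I^\star$ and earns more than $v$ against the columns outside $J^\star$. Averaging its equations under $q^\star$ gives $v=V$. So the fair value of $A^z$ is $V$. Choose $z_0$ so that, for $|z|\le z_0$, this holds and all entries stay inside $(0,1)$.

*Step 2 (The opponent).* Let $y=(A^z)^\top p_t$ and $\bar y=\sum_jq_j^\star y_j$. Since $p_t$ is fair, $\bar y\le V$. The opponent draws column $j$ with probability $q_j^\star\bigl(1-\frac12(y_j-\bar y)\bigr)$. The expected payoff is then $\bar y-\frac12\operatorname{Var}_{q^\star}(y)$. By Cauchy–Schwarz,

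$$\operatorname{Var}_{q^\star}(y)\ge\Bigl(\sum_jq_j^\star f_jy_j\Bigr)^2=(z-\hat z_t)^2,\qquad\text{where }\ \hat z_t=-\sum_jq_j^\star f_j(A^\top p_t)_j .$$

Thus $R_T(A^z)\ge\frac12\sum_t\mathbb E_z(z-\hat z_t)^2$, and $\hat z_t$ is a function of $p_t$ alone.

*Step 3 (Two-point testing).* Given the history and $i_t$, each possible outcome $(j_t,r_t)$ has probability bounded below and Lipschitz in $z$. The Kullback–Leibler divergence between parameters $z$ and $z'$ is therefore at most $C_0(z-z')^2$ per round, where $C_0$ does not depend on the algorithm.

Fix $a>0$ with $C_0a^2\le\frac12$, and let $\phi_t(z)=\mathbb P_z\bigl(|\hat z_t-z|\ge a/(2\sqrt t)\bigr)$, which may depend on $T$. Pinsker's inequality gives

$$\phi_t(z)+\phi_t(z+a/\sqrt t)\ge\tfrac12$$

whenever both points lie in $(-z_0,z_0)$. Hence $\int_D\phi_t\ge(|D|-a/\sqrt t)/4$ for every subinterval $D$.

*Step 4 (Fixed instances).* The functions $F_T=(\log T)^{-1}\sum_{t\le T}\phi_t/t$ are uniformly bounded. The reverse Fatou lemma gives $\int_D\limsup_TF_T\ge|D|/4$ for every $D$, so $\limsup_TF_T\ge\frac14$ almost everywhere. Since $R_T(A^z)\ge\frac{a^2}8F_T(z)\log T$, we may take $c_0=a^2/32$. $\square$

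**Remark 2 (Scope).** Theorem 4 concerns arbitrary opponents, as the upper bounds do. It makes no claim about the narrower protocol in which the opponent first cooperates and then always best-responds.

## 6 Related work

**Learning in zero-sum games with bandit feedback.** O'Donoghue et al. (2021) analyze optimistic play. Maiti et al. (2025) show that it can suffer $\sqrt T$ regret on a fixed game. They introduce the idea of steering around an estimated equilibrium using the opponent's actions, and obtain $O_A(\log^2T)$ regret for $2\times2$ games, and for all games under full-matrix feedback. Ito et al. (2026) obtain logarithmic regret against the pure maximin value. They also show that $\sqrt T$ regret can be unavoidable when the opponent's actions are hidden.

The closest work is Zhang (2026). The principle that imbalance in the opponent's play yields a surplus that pays for estimation appears there. So do the restart schedule we use and the replacement of undersampled entries by 1, which goes back to R-max (Brafman and Tennenholtz, 2002). Zhang's algorithm identifies the optimal face and adjusts the strategy in local coordinates. `Fair-Ledger` adjusts the matrix instead. Our improvement comes from Lemma 2, the growing ledger thresholds and the certification phase.

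**Fairness in bandits and games.** The model and the matrix $\widetilde A$ are due to Akash and Gajane (2026), who ask whether an adaptive algorithm can beat $T^{2/3}$ for mixed fair equilibria. Patil et al. (2021) study minimum-pull quotas without an opponent.

**Online learning and estimation.** The ledger update is online gradient descent (Zinkevich, 2003) on the estimated matrix, and is related in spirit to reward-biased estimation (Kumar and Becker, 1982). The column estimates use importance weighting, as in Auer et al. (2002). The opponent in Theorem 4 reveals its information gradually, as informed players do in Aumann and Maschler (1995). That proof uses Le Cam's two-point method, and its almost-everywhere form is modeled on Rissanen (1984).

## 7 Conclusion and future directions

With observed actions, the optimal instance-dependent order of regret over all matrix games is $\log T$, at every fairness level $\alpha<1$. A positive floor reduces this to a constant at strict saddle points, but not near non-degenerate mixed equilibria.

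We have not optimized the constants. For $\alpha=0$ the constant is not explicit and may be very large, and we prove no gap-free bound for Algorithm 2. It remains open to find the sharp coefficient of $\log T$, and to obtain the logarithmic and $\sqrt T$ rates with one algorithm at $\alpha=0$.

## Appendix A: Proof of Lemma 1

Clipping gives $\|\hat a_j-a_j\|_2\le\sqrt m\le\lambda$, so $\xi_{j,n}\le\sqrt n$.

Condition on the past and on $j_t=j$. Coordinate $i$ of the importance-weighted sample has error

$$\frac{\mathbb 1\{i_t=i\}}{p_t(i)}\bigl(r_t-A(i,j)\bigr)+A(i,j)\Bigl(\frac{\mathbb 1\{i_t=i\}}{p_t(i)}-1\Bigr).$$

Apply Assumption 1 to the first term, conditionally on $i_t$, and then Hoeffding's lemma to the second. The error is sub-Gaussian with variance proxy $1/(2p_t(i)^2)\le\lambda^2/(2m)$. The map to $\widetilde A$ takes convex combinations of coordinates, which preserves this proxy by Jensen's inequality.

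Let $S_i$ be the sum of the resulting errors in coordinate $i$ over the first $n$ plays of $j$, or over all its plays if there are fewer. The usual exponential supermartingale shows that $Y_i=S_i\sqrt m/(\lambda\sqrt n)$ has variance proxy $\frac12$. For an independent standard Gaussian $\zeta$,

$$\mathbb Ee^{Y_i^2/2}=\mathbb Ee^{\zeta Y_i}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .$$

Clipping cannot increase the error, so $\xi_{j,n}^2\le\frac1m\sum_iY_i^2$. Jensen's inequality gives the moment bound. Markov's inequality then gives

$$\mathbb P(\xi_{j,n}>\rho_n/10)\le\sqrt2\,e^{-\rho_n^2/200}\le\sqrt2\,n^{-4}.\qquad\square$$

## Appendix B: Proof of Lemma 4

There are finitely many pairs $(Z,W)$ and $(I,J)$, and each conclusion persists when $\delta$ decreases. It is therefore enough to treat one pair at a time.

**(a)** Let $B$ be $A^Z$ with $\operatorname{val}(A^Z)$ subtracted from every entry, and let $\psi(y)=\operatorname{val}(B+y\mathbb 1_W)$. The function $\psi$ is nondecreasing and $\psi(0)=0$. If it vanishes at some $y>0$, the first alternative holds.

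Otherwise $\psi(y)>0$ for all $y>0$. By the theorem of Shapley and Snow (1950), every matrix has a square submatrix $B'$ such that $\mathbf 1^\top\operatorname{adj}(B')\mathbf 1\ne0$ and the value of the matrix equals

$$\frac{\det B'}{\mathbf 1^\top\operatorname{adj}(B')\mathbf 1}.$$

So each $\psi(y)$ is given by one of finitely many ratios of polynomials in $y$. The denominators are bounded on $[0,1]$. Each numerator that occurs has degree at most $m$ and is not identically zero. Its absolute value is therefore at least a positive constant times $y^m$ for small $y>0$. This gives the second alternative.

**(b)** The function

$$\varphi(\beta)=\operatorname{val}(A_J^{I,\beta})=\max\Bigl\{\min_{j\in J}p^\top Ae_j:\ p\in\Delta_I,\ p_i\ge\beta/|I|\ \ \forall i\in I\Bigr\}$$

is the value of a linear program whose right-hand side is affine in $\beta$. On $[0,1]$ it is continuous, concave, piecewise linear and nonincreasing. There are three cases.

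- If $\varphi(0)<V$, take $\delta\le V-\varphi(0)$.
- If $\varphi(\beta_0)\ge V$ for some $\beta_0>0$, then only finitely many $\beta\in\{\frac12,\frac14,\dots\}$ have $\varphi(\beta)<V$. A small enough $\delta$ covers them all.
- Otherwise $\varphi(0)=V$ and the first linear piece has slope $-\delta_0<0$. Concavity gives $\varphi(\beta)\le V-\delta_0\beta$ for all $\beta$. $\square$
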